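# Lassoing Autoregressions with Gaps: A Sharp Persistence Threshold for Lag Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Audrino & Knaus (2012) proved that the lasso recovers the lags of the heterogeneous autoregressive (HAR) model at every stationary level of persistence. In that model the coefficients are positive and the active lags form one block. We determine how much of this result survives when the lag set may have gaps. Throughout, the innovations are i.i.d. with finite variance, all lags are penalized equally, and the number of candidate lags is fixed as the sample grows.

Let $\rho<1$ be the sum of the positive coefficients. The lasso is model selection consistent for every lag set if and only if $\rho\le1/2$. Models with two lags are always recovered, whereas three lags can suffice for failure. For every $\rho\ge4/5$ we construct models with $s$ active lags, most of them with small coefficients, for which the following holds with high probability once there are enough candidate lags: every lasso solution that finds a prescribed fraction of the active lags contains at least $s/(217(1-\rho)^2)$ inactive ones. This bound is optimal up to the constant.

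**Keywords:** Lasso, Heterogeneous Autoregressive Model, Irrepresentable Condition, Model Selection, Lower Bound

**JEL Classification:** C22, C52, C58

## 1 Introduction

Which past values matter for the future of a persistent series is a basic question in volatility modeling. The HAR model of Corsi (2009) answers it with daily, weekly and monthly averages, which amounts to an autoregression on lags 1 to 22. The lasso of Tibshirani (1996) offers a way of letting the data answer instead. Its answer can be trusted essentially only under the irrepresentable condition (Meinshausen & Bühlmann 2006, Zhao & Yu 2006, Zou 2006), which limits how well the inactive predictors are explained by the active ones.

In an autoregression the coefficients themselves determine the covariance of the predictors. The irrepresentable condition is therefore a property of the model, and it has to be checked. Nardi & Rinaldo (2011) prove consistency under the assumption that it holds. Bolstad, Van Veen & Nowak (2011) give an analogous condition for vector autoregressions and evaluate it on particular networks. Audrino & Knaus (2012) verify the condition for the whole HAR class by a time reversal argument. They use two features of the model: the coefficients are positive, and the active lags are consecutive.

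The second feature is the restrictive one. A main reason for preferring the lasso to order selection is that it can leave gaps. The simulation design of Nardi & Rinaldo, for instance, has positive coefficients at lags 1, 3, 5, 10 and 15. Audrino & Knaus themselves find isolated lags far beyond 22 in realized variance, and suggest that some of them may reflect long range dependence. To read such a finding one needs to know whether positivity alone makes the lasso reliable.

This paper settles that question in the setting of Audrino & Knaus, where the number of candidate lags is fixed. Positivity guarantees consistency for all lag sets exactly when the coefficients sum to at most $1/2$. Without positivity the corresponding threshold for the sum of absolute values is $\sqrt2-1$. The HAR estimates in Table 2 of Audrino & Knaus all have sums above 0.9, far beyond either threshold.

We also determine how badly the lasso can fail. Zhang & Huang (2008) bound the size of the selected model by a multiple of the sparsity times a condition number, which here is at most $4(1-\rho)^{-2}$. We show that positive autoregressions attain this order as $\rho\to1$, and that no choice of the penalty avoids the false lags unless it also misses almost all true ones. Su, Bogdan & Candès (2017) prove a trade-off of this kind for independent Gaussian predictors, with a number of active predictors proportional to the sample size. Ours concerns a fixed model and does not disappear as the sample grows. To our knowledge, neither the threshold $1/2$ nor this lower bound has been obtained before.

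Section 2 sets up the problem and states the results. Section 3 describes the three examples behind the negative statements, and Section 4 concludes. All proofs are in the appendix.

## 2 Theoretical Foundation

### 2.1 Positive Autoregressions

Let $S$ be a finite nonempty set of positive integers, with $s=|S|$ and $m=\max S$. We consider the stationary solution of

$$x_t=c+\sum_{k\in S}\phi_kx_{t-k}+\varepsilon_t,\qquad \rho:=\sum_{k\in S}|\phi_k|<1. \tag{1}$$

Here $\phi_k\neq0$ for $k\in S$, and we set $\phi_k=0$ otherwise. The $\varepsilon_t$ are i.i.d. with mean zero and finite positive variance. Their distribution is otherwise arbitrary, also in our counterexamples.

We call $\rho$ the *persistence*. The autoregression is *positive* if $\phi_k>0$ for all $k\in S$, and in that case $\rho<1$ is equivalent to causality. The HAR model is a positive autoregression with $S=\{1,\dots,22\}$ and $\rho=\beta^{(d)}+\beta^{(w)}+\beta^{(m)}$.

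### 2.2 Lag Selection by the Lasso

Given $p\ge m$ candidate lags and observations $x_{1-p},\dots,x_n$, the lasso $\hat\phi(\lambda)$ is the $b$-component of the minimizer of

$$\frac1{2n}\sum_{t=1}^n\Big(x_t-a-\sum_{j=1}^pb_jx_{t-j}\Big)^2+\lambda\sum_{j=1}^p\hat\omega_j|b_j|,\qquad\lambda>0. \tag{2}$$

Either $\hat\omega_j=1$ for all $j$, or $\hat\omega_j$ is the sample standard deviation of the $j$th predictor. All results hold for both versions. We write $\mathrm{TP}(\lambda)$ and $\mathrm{FP}(\lambda)$ for the numbers of selected lags inside and outside $S$. A sequence of penalties is *admissible* if $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

**Definition 1.** *The model (1) is* recoverable *if, for every fixed $p\ge m$ and every admissible sequence,*
$$\Pr\big(\operatorname{sgn}\hat\phi(\lambda_n)=\operatorname{sgn}\phi\big)\to1.$$
*It is* unrecoverable *if*
$$\lim_{p\to\infty}\limsup_{n\to\infty}\Pr\big(\operatorname{sgn}\hat\phi(\lambda)=\operatorname{sgn}\phi\text{ for some }\lambda>0\big)=0.$$

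The second notion concerns the whole lasso path. It covers cross-validation, information criteria, and penalties chosen with knowledge of $\phi$.

Let $\gamma$ be the autocovariance function and $\Gamma=(\gamma(i-j))_{i,j\in\mathbb Z}$. The relevant quantity is

$$g_j=\Gamma_{jS}\Gamma_{SS}^{-1}\operatorname{sgn}(\phi_S),\qquad j\in\mathbb Z. \tag{3}$$

The irrepresentable condition asks that $|g_j|<1$ for all inactive lags $j$. Lemma 1 of Audrino & Knaus establishes the stronger statement

$$\|\Gamma_{S^cS}\Gamma_{SS}^{-1}\|_\infty<1 \tag{4}$$

for the HAR model, where $S^c$ is the set of inactive candidate lags. They show that this norm equals $\rho$, and their Theorem 2 deduces consistency.

### 2.3 Lassoing Autoregressions with Gaps

An inactive lag $j$ is directly linked to the lags $j-k$ and $j+k$ for $k\in S$. If $S$ is a block starting at 1, all active lags lie on one side of $j$, and they contribute at most $\rho$ to $g_j$. A lag inside a gap can receive a contribution from both sides. Our first result shows that $2\rho$ is indeed the quantity that has to be compared with 1.

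**Theorem 1.**

*(i) A positive autoregression is recoverable if $2\rho<1+\sum_k\phi_k^2$. In particular, it is recoverable if $\rho\le\frac12+\frac1{8s}$.*

*(ii) For every $\rho\in(1/2,1)$ there is an unrecoverable positive autoregression with persistence $\rho$ and*
$$s=4\left\lceil\frac{12}{(\rho-1/2)(1-\rho)^4}\right\rceil.$$

*(iii) Every positive autoregression with $s\le2$ is recoverable. There are unrecoverable positive autoregressions with $s=3$.*

Thus all positive autoregressions of persistence $\rho$ are recoverable if and only if $\rho\le1/2$. Parts (i) and (ii) also match in size: as $\rho\downarrow1/2$, the smallest counterexample has a number of lags of exact order $(\rho-1/2)^{-1}$.

The next proposition shows that part (i) cannot be obtained through (4), and that it needs positivity.

**Proposition 1.** *If $\rho\le\sqrt2-1$, the model (1) satisfies (4) and is recoverable, whatever the signs of its coefficients. For every $\rho\in(\sqrt2-1,1)$ there are a positive autoregression that violates (4) and an autoregression with mixed signs that is unrecoverable, both with persistence $\rho$.*

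In particular, (4) does not follow from causality and Gaussianity, contrary to a remark in Section 2.2 of Audrino & Knaus (2012). Their result for the HAR model is not affected.

A failure of consistency might be harmless if it meant one superfluous lag. Our second theorem gives the order of the worst case.

**Theorem 2.**

*(i) For every positive autoregression, every fixed $p\ge m$ and every admissible sequence, with probability tending to one,*
$$\mathrm{TP}(\lambda_n)=s\qquad\text{and}\qquad \mathrm{FP}(\lambda_n)\le\frac{\rho\,s}{(1-\rho)^2}.$$

*(ii) Let $\rho\in[4/5,1)$ and $\alpha\in(0,1)$. There is a positive autoregression with persistence $\rho$ such that, for every sufficiently large fixed $p$,*
$$\liminf_{n\to\infty}\Pr\left(\mathrm{FP}(\lambda)\ge\frac{s}{217(1-\rho)^2}\ \text{ for all }\lambda>0\text{ with }\mathrm{TP}(\lambda)\ge\alpha s\right)\ge1-\alpha.$$

Part (i) is a version of the bound of Zhang & Huang (2008) with a constant adapted to our setting. Part (ii) is the new statement. On the event in (ii), every solution that finds a fraction $\alpha$ of the true lags has a false discovery proportion of at least $1-217(1-\rho)^2$.

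## 3 Examples

### 3.1 Two Averages

The first example has the form of a HAR model with two components, except that the averaging windows have gaps. For an integer $d\ge1$ let
$$A=\{3^a,\ 3^d-3^a:\ 0\le a<d\},$$
and consider

$$x_t=\frac{\beta_1}{2d}\sum_{k\in A}x_{t-k}+\frac{\beta_2}{2d}\sum_{k\in A}x_{t-3^d-k}+\varepsilon_t. \tag{5}$$

Take any $\beta_1>1/2$ and $\beta_2>0$ with $\rho=\beta_1+\beta_2<1$. We show that (5) is unrecoverable whenever

$$d\ge\frac{12}{(2\beta_1-1)(1-\rho)^4}. \tag{6}$$

The offending lag is $3^d$, which lies between the two windows. Neither component needs to be weak: $\beta_1=0.51$ and $\beta_2=0.44$ are allowed. The choice $\beta_1=(\rho+1/2)/2$ gives Theorem 1(ii).

### 3.2 Three Lags

Long lags are not needed when persistence is high. The model

$$x_t=0.48\,x_{t-1}+0.48\,x_{t-22}+\eta\,x_{t-24}+\varepsilon_t \tag{7}$$

is unrecoverable for every sufficiently small $\eta>0$. The offending lag is 23.

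### 3.3 A Seasonal Model with Distant Lags

Write $\delta=1-\rho\le1/5$. Let $M=\lceil1/(108\delta^2)\rceil$, let $N$ be a large integer, and put $q=MN$. For $1\le k\le q$ define

$$\phi^0_k=\begin{cases}(1-5\delta)/M&\text{if }k\equiv0\pmod N,\\ 2\delta/M&\text{if }k\equiv\pm1\pmod N,\\0&\text{otherwise.}\end{cases} \tag{8}$$

These coefficients sum to $\rho$. They average the same day, and the two adjacent days, over the last $M$ seasons of length $N$. We add $2L$ distant lags of total weight $\eta\rho$:

$$\phi=(1-\eta)\phi^0+\frac{\eta\rho}{2L}\mathbf 1_B,\qquad B=\{q<j\le(L+1)q:\ j\equiv\pm1\ (\mathrm{mod}\ q)\}. \tag{9}$$

For large $L$ and small $\eta$ this model proves Theorem 2(ii). The set $B$ has two lags in each period of length $q$. The seasonal averaging makes $M$ inactive lags per period interchangeable, and the lasso selects such a group before it reaches the two active lags.

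## 4 Conclusions and Further Research

The guarantee of Audrino & Knaus extends from the HAR model to all positive autoregressions up to persistence $1/2$, and no further. Their check of the HAR hypothesis is unaffected, since that hypothesis has no gaps. What our results restrict is the interpretation of the selected lags once the hypothesis is abandoned. At high persistence, positivity and a large sample do not ensure that most selected lags are active.

These are asymptotic worst-case statements. The examples (7) and (9) contain small coefficients, (5) contains very long lags, and we do not claim that realized variance behaves like any of them. The results also do not apply to the adaptive lasso, which is consistent in autoregressions without an irrepresentable condition (Kock 2016).

We have not determined the best constant in Theorem 2. It would also be useful to know the analogue of the threshold $1/2$ for volatility spillovers with correlated innovations.

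## A Preliminaries

We first describe the covariance structure and the optimality conditions. Lemma 2 then disposes of small penalties, and Lemma 3 reduces Definition 1 to a statement about (3).

Multiplying $\lambda$ by a constant changes none of our claims. We may therefore assume that $\operatorname{Var}(\varepsilon_t)=1$ and $\hat\omega_j\to1$ in probability. We write $\delta=1-\rho$, and $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm.

Define $(Pf)_i=\sum_k\phi_kf_{i-k}$ for sequences $f$ on $\mathbb Z$. Then $\|P\|\le\rho$ on $\ell^2(\mathbb Z)$, and
$$\Gamma=(I-P)^{-1}(I-P')^{-1},\qquad Q:=\Gamma^{-1}=(I-P')(I-P).$$
Both operators depend continuously on $\phi$. We have $\delta^2I\le Q\le4I$. The diagonal entries of $Q$ equal $1+\|\phi\|^2$, its absolute row sums are at most 4, and $Q_{ij}=0$ for $|i-j|>m$. Let $\Gamma_p$ and $Q_p$ be the blocks of $\Gamma$ and $Q$ indexed by $\{1,\dots,p\}$, and put $\Omega=\Gamma_p^{-1}$.

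**Lemma 1.** *We have $\delta^2I\le\Omega\le Q_p\le4I$, and $\Omega_{ij}=0$ for $|i-j|>m$. If $m<j\le p-m$, then row $j$ of $\Omega$ equals row $j$ of $Q$.*

*Proof.* The lower bound follows from $\Gamma\le\delta^{-2}I$. The upper bound holds because $\Omega$ is a Schur complement in $Q$. The vector $(x_1,\dots,x_m,\varepsilon_{m+1},\dots,\varepsilon_p)$ has covariance matrix $\operatorname{diag}(\Gamma_m,I)$. Hence
$$\Omega=\operatorname{diag}(\Gamma_m^{-1},0)+\sum_{t=m+1}^pa_ta_t',$$
where $a_t$ is row $t$ of $I-P$ and is supported on $[t-m,t]$. Comparing this with $Q=\sum_{t\in\mathbb Z}a_ta_t'$ gives the remaining claims. ∎

Let $\hat\Gamma$ be the sample covariance matrix of the $p$ predictors, let $\xi$ be the vector of their sample covariances with $\varepsilon_t$, and let $\hat D=\operatorname{diag}(\hat\omega_j)$. The ergodic theorem gives $\hat\Gamma\to\Gamma_p$. The central limit theorem for stationary ergodic martingale differences with finite variance (Billingsley 1961) gives $\sqrt n\,\xi\Rightarrow\mathcal N(0,\Gamma_p)$.

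We work on the event that $\hat\Gamma$ is invertible, whose probability tends to one. On this event the lasso is the unique vector for which there is a $z\in[-1,1]^p$ with

$$\xi+\hat\Gamma(\phi-\hat\phi)=\lambda\hat Dz,\qquad z_j\hat\phi_j=|\hat\phi_j|\ \text{ for all }j. \tag{10}$$

Put $\zeta_n=\sqrt n\,\hat\Gamma^{-1}\xi$ and $R_n=\Omega-\hat\Gamma^{-1}\hat D$. Neither depends on $\lambda$. Moreover, $\zeta_n\Rightarrow\mathcal N(0,\Omega)$ and $R_n\to0$ in probability. Equation (10) becomes

$$\frac{\hat\phi}{\lambda}=\frac\phi\lambda-\Omega z+e,\qquad e=\frac{\zeta_n}{\sqrt n\lambda}+R_nz. \tag{11}$$

**Lemma 2.** *For all constants $K,K'>0$,*
$$\lim_{p\to\infty}\limsup_{n\to\infty}\Pr\big(\mathrm{TP}(\lambda)+\mathrm{FP}(\lambda)\le K'\text{ for some }\lambda\le K/\sqrt n\big)=0.$$

*Proof.* With probability tending to one, $\|R_n\|_\infty\le1$. For $m<j\le p-m$ and $\lambda\le K/\sqrt n$, Lemma 1 and (11) then give $|\sqrt n\hat\phi_j-\zeta_{n,j}|\le5K$. So lag $j$ is selected at all these penalties if $|\zeta_{n,j}|>5K$.

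Restrict $j$ to multiples of $m+1$. By Lemma 1 the corresponding $\zeta_{n,j}$ converge jointly to independent $\mathcal N(0,1+\|\phi\|^2)$ variables. The number of them that exceed $5K$ in absolute value is asymptotically binomial. Its success probability is positive and does not depend on $p$, while its number of trials tends to infinity with $p$. ∎

The next lemma is the usual primal-dual argument (Zhao & Yu 2006, Wainwright 2009), combined with Lemma 2.

**Lemma 3.** *If $|g_j|<1$ for all positive integers $j\notin S$, the model is recoverable. If $|g_j|>1$ for some such $j$, it is unrecoverable.*

*Proof.* The only vector supported on $S$ that satisfies the rows of (10) in $S$ with $z_S=\operatorname{sgn}\phi_S$ is
$$\tilde\phi_S=\phi_S+\hat\Gamma_{SS}^{-1}(\xi_S-\lambda\hat D_{SS}\operatorname{sgn}\phi_S).$$
For this vector, row $j\notin S$ of (10) reads $\hat\omega_jz_j=\chi_j/\lambda+\hat g_j$, where
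$$\chi_j=\xi_j-\hat\Gamma_{jS}\hat\Gamma_{SS}^{-1}\xi_S=O_P(n^{-1/2}),\qquad\hat g_j=\hat\Gamma_{jS}\hat\Gamma_{SS}^{-1}\hat D_{SS}\operatorname{sgn}\phi_S\to g_j.$$
Along an admissible sequence, $\tilde\phi\to\phi$ and $z_j\to g_j$ in probability. This proves the first claim.

For the second, correct signs at $\lambda$ force $\hat\phi=\tilde\phi$ and hence $\lambda(|\hat g_j|-\hat\omega_j)\le|\chi_j|$. The quantities $\chi_j$, $\hat g_j$ and $\hat\omega_j$ do not depend on $p$. So, outside an event of arbitrarily small limiting probability, any such $\lambda$ is at most $K/\sqrt n$, with $K$ independent of $p$. Now apply Lemma 2 with $K'=s$. ∎

## B Proof of Theorem 1

By Lemma 3 it suffices to bound $g$. Part (i) rests on a maximum principle. The operator $Q$ can have positive off-diagonal entries, so we apply the principle to its two factors in turn and close the argument by continuity. Part (ii) is a counting argument, and part (iii) uses a random partition and a direct computation.

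### B.1 Part (i)

**Lemma 4.** *Let $\phi\ge0$ and suppose that $\bar g:=2\rho/(1+\|\phi\|^2)<1$. Let $F\subset\mathbb Z$ be any finite nonempty set, and put $g=\Gamma_{\cdot F}\Gamma_{FF}^{-1}\mathbf 1$. Then $0\le g_j\le\bar g$ for all $j\notin F$.*

*Proof.* We have $g=1$ on $F$ and $Qg=0$ off $F$. We first prove the claim under the additional assumption that $g\le1$ everywhere.

Put $h=(I-P)g$. On $F$ we have $h_i\ge1-\rho>0$. Off $F$ we have $(I-P')h=0$, that is,

$$h_j=\sum_k\phi_kh_{j+k}. \tag{12}$$

The sequence $h$ is bounded. If its infimum were $-a<0$, every entry would be at least $-\rho a$, which is a contradiction. Hence $h\ge0$, and so $g=\sum_{l\ge0}P^lh\ge0$.

Since $0\le g\le1$, we get $h_{j+k}=g_{j+k}-(Pg)_{j+k}\le1-\phi_kg_j$. For $j\notin F$, (12) now gives
$$g_j=(Pg)_j+h_j\le\rho+\sum_k\phi_k(1-\phi_kg_j)=2\rho-\|\phi\|^2g_j.$$
Thus $g_j\le\bar g$.

To remove the assumption, keep $F$ fixed and replace $\phi$ by $u\phi$ for $u\in[0,1]$. Let $f(u)$ be the supremum of the resulting $g_j$ over $j\notin F$. The function $f$ is continuous and $f(0)=0$. The bound $2u\rho/(1+u^2\|\phi\|^2)$ is increasing in $u$, so by the first step $f(u)\le1$ implies $f(u)\le\bar g$. Hence $f$ takes no value in $(\bar g,1]$, and $f(1)\le\bar g$. The assumption $g\le1$ therefore holds. ∎

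Lemma 4 with $F=S$ proves the first statement of (i), and this covers all $\rho\le1/2$. If $1/2<\rho\le1/2+1/(8s)$, then
$$2\rho\le1+\frac1{4s}<1+\frac{\rho^2}s\le1+\|\phi\|^2.\qquad∎$$

### B.2 Part (ii)

Consider (5), so that $S=A\cup(3^d+A)$ and $s=4d$. Every element of $S$ is congruent to $\pm3^a$ modulo $3^d$ for a unique $a\in\{0,\dots,d-1\}$, which we call its label. Let $Y_1,Y_2,\dots$ be independent with distribution $\phi/\rho$. Their labels are uniformly distributed.

The matrix $E=\Gamma_{SS}-I$ is nonnegative. Expanding $\Gamma=\sum_{a,b\ge0}P^a(P')^b$ shows that its row sum at $i\in S$ is
$$\sum_{a+b\ge1}\rho^{a+b}\Pr\big(i-Y_1-\dots-Y_a+Y_{a+1}+\dots+Y_{a+b}\in S\big).$$

Let $l=a+b$, and suppose that the labels of $i,Y_1,\dots,Y_l$ are distinct. The sum is then congruent to a signed sum of $l+1\ge2$ distinct powers of 3 below $3^d$. Balanced ternary expansions modulo $3^d$ are unique, so the sum is not in $S$. The probability that two of the labels coincide is at most $\binom{l+1}2/d$. Therefore
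$$\nu:=\|E\|_\infty\le\frac1d\sum_{l\ge1}(l+1)\binom{l+1}2\rho^l\le\frac3d\sum_{l\ge1}\binom{l+2}3\rho^l=\frac{3\rho}{d(1-\rho)^4}.$$
By (6), $\nu<(2\beta_1-1)/4<1/4$.

The vector $w=\Gamma_{SS}^{-1}\mathbf 1$ satisfies $w=\mathbf 1-Ew$. Hence $\|w\|_\infty\le2$ and $w_i\ge1-2\nu>0$ for all $i\in S$.

Take $j=3^d\notin S$. Since $A=3^d-A$, we have $|j-i|\in A$ for all $4d$ elements $i\in S$. The expansion of $\Gamma$ gives $\gamma(j-i)\ge\phi_{|j-i|}=\beta_1/(2d)$. Thus
$$g_j=\sum_{i\in S}\gamma(j-i)w_i\ge2\beta_1(1-2\nu)\ge2\beta_1-4\nu>1.\qquad∎$$

### B.3 Part (iii)

Write $r(h)=\gamma(h)/\gamma(0)\ge0$. If $S=\{a\}$, then $g_j=r(j-a)<1$ for $j\ne a$. If $S=\{a,b\}$, then

$$g_j=\frac{r(j-a)+r(j-b)}{1+r(a-b)}. \tag{13}$$

We use the copying mechanism of the discrete autoregressions of Jacobs & Lewis (1983), viewed as a random partition as in Hammond & Sheffield (2013). Independently for each integer $t$, give $t$ the parent $t-k$ with probability $\phi_k$, and no parent with probability $\delta$. Every ancestral line ends in a root almost surely. Write $t\sim t'$ if $t$ and $t'$ have the same root.

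The function $h\mapsto\Pr(0\sim h)$ is even and equals 1 at 0. Conditioning on the parent of $h$ shows that it satisfies the Yule–Walker equations for $h\ge1$. Its difference from $r$ therefore has a supremum norm at most $\rho$ times itself. Hence $r(h)=\Pr(0\sim h)$.

By transitivity,
$$\mathbf 1\{j\sim a\}+\mathbf 1\{j\sim b\}\le1+\mathbf 1\{a\sim b\}.$$
For $j\notin S$ the inequality is strict when $j$ has neither a parent nor a child. This event has probability $\delta\prod_k(1-\phi_k)>0$. Taking expectations in the inequality shows that (13) is less than 1.

Now consider (7). By continuity it suffices to show that $\Gamma_{23,S}\Gamma_{SS}^{-1}\mathbf 1>1$ at $\eta=0$, with $S=\{1,22,24\}$ held fixed. At $\eta=0$ the Yule–Walker equations are $r(h)=0.48\,(r(h-1)+r(22-h))$ for $1\le h\le22$. With $\theta=3/4$ we have $0.48(\theta+\theta^{-1})=1$, so their solution is
$$r(h)=\frac{\theta^h+\theta^{23-h}}{1+\theta^{23}},\qquad0\le h\le22.$$
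Consequently,
$$r(22)=r(1),\qquad u:=r(21)=r(2)=\frac{r(1)}{0.48}-1,\qquad v:=r(23)=0.96\,r(1).$$

Lag 23 has correlation $r(1)$ with each of the three lags in $S$. Solving the $3\times3$ system gives
$$\Gamma_{23,S}\Gamma_{SS}^{-1}\mathbf 1=r(1)\,\frac{3+v-4u}{1+v-2u^2}.$$
Since $\theta^{22}<0.002$, we have $0.75<r(1)<0.751$. It follows that $0.5625<u<0.5646$ and $0.72<v<0.721$. The right-hand side therefore exceeds $0.75\cdot1.4616/1.0882>1.007$. ∎

## C Proof of Proposition 1

The first claim is the familiar argument from diagonal dominance of the inverse covariance (compare Tibshirani et al. 2012). For $h\ne0$ we have $Q_{0h}=-\phi_{|h|}+\sum_k\phi_k\phi_{k+|h|}$. Hence
$$\mu:=\frac{\sum_{h\ne0}|Q_{0h}|}{Q_{00}}\le\frac{2\rho+\rho^2-\|\phi\|^2}{1+\|\phi\|^2},$$
which is less than 1 if $\rho\le\sqrt2-1$.

Let $\|y\|_\infty\le1$ and $f=\Gamma_{\cdot S}\Gamma_{SS}^{-1}y$. Then $f=y$ on $S$. Off $S$ we have $Qf=0$, so $|f_j|\le\mu\|f\|_\infty$. It follows that $\|f\|_\infty\le1$, and that $|f_j|\le\mu$ off $S$. This proves (4), and Lemma 3 gives recoverability.

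For the converse, let $\phi^*$ equal $\rho/d$ on the odd lags $1,3,\dots,2d-1$ and zero elsewhere. Put $j=2d$ and $S=\{1,\dots,4d-1\}\setminus\{j\}$. Under $\phi^*$, row $j$ of $Q$ is supported on $S\cup\{j\}$. The identity $Q\Gamma=I$ then gives $\Gamma_{jS}\Gamma_{SS}^{-1}=-Q_{jS}/Q_{jj}$.

This vector is positive at odd lags and nonpositive at even lags. Its $\ell^1$ norm is
$$\frac{2\rho+\rho^2-\rho^2/d}{1+\rho^2/d},$$
which exceeds 1 for large $d$ when $\rho>\sqrt2-1$.

For $k\in S$ set $\phi_k=(1-\eta)\phi_k^*+\eta\rho y_k/|S|$, with $\eta>0$ small. If $y_k=1$ for all $k$, the model is positive and violates (4) by continuity. If $y_k=(-1)^{k+1}$, then $g_j>1$ and the model is unrecoverable. Both models have persistence $\rho$. ∎

## D Proof of Theorem 2

Part (i) follows directly from (11). For part (ii) we first analyze a periodic version of the optimality conditions without noise. We then show that the lasso agrees with this periodic solution at all but a bounded number of the distant lags.

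### D.1 Part (i)

Along an admissible sequence, (11) gives $e\to0$ and $\hat\phi\to\phi$ in probability. With probability tending to one, all true lags are therefore selected and $z=\mathbf 1_S+y$, where $y$ vanishes on $S$. Moreover, $\|y\|^2\ge\mathrm{FP}$.

Since $y'\hat\phi\ge0$ and $y'\phi=0$, (11) gives $y'\Omega z\le y'e=o_P(1)$. By Lemma 1,
$$\mathbf 1_S'\Omega\mathbf 1_S=z'\Omega z+y'\Omega y-2y'\Omega z\ge\delta^2(s+2\|y\|^2)-o_P(1).$$
On the other hand, Lemma 1 and $P\ge0$ give
$$\mathbf 1_S'\Omega\mathbf 1_S\le\|(I-P)\mathbf 1_S\|^2\le(1+\rho^2)s.$$
As $1+\rho^2-\delta^2=2\rho$, we obtain $\mathrm{FP}\le\rho s/\delta^2+o_P(1)$. The claim follows because $\mathrm{FP}$ is an integer. ∎

### D.2 The Periodic Problem

A superscript 0 refers to the coefficients (8). Identify $q$-periodic sequences with vectors indexed by $\mathbb Z_q$. Let $\Pi$ be the orthogonal projection that averages over each residue class modulo $N$. Let $J$ be the shift, and put $H=5I-2J-2J^{-1}$.

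On periodic sequences, both $P^0$ and its transpose act as $\Pi-\delta H\Pi$. Hence
$$Q^0=(I-\Pi)+\delta^2H^2\Pi,\qquad G:=(Q^0)^{-1}=(I-\Pi)+\delta^{-2}H^{-2}\Pi.$$

On $\mathbb Z$, the convolution kernel of $H^{-1}$ is $2^{-|h|}/3$. The kernel of $H^{-2}$ is therefore
$$\psi(h)=\tfrac19\,2^{-|h|}\big(|h|+\tfrac53\big),$$
and it satisfies
$$2\psi(1)-\psi(0)-\psi(2)=\tfrac8{27}-\tfrac5{27}-\tfrac{11}{108}=\tfrac1{108}.$$
On $\mathbb Z_q$, the matrix $H^{-2}\Pi$ has entries $\psi_N(i-j)/M$, where $\psi_N(h)=\sum_{l\in\mathbb Z}\psi(h+lN)$.

We have $\psi_N\to\psi$ pointwise as $N\to\infty$, and $(M-1)\delta^2<1/108$ by the choice of $M$. So we can fix $N\ge5$ with
$$2\psi_N(1)-\psi_N(0)-\psi_N(2)>(M-1)\delta^2.$$
Let $\mathbf b$ be the indicator of $\{1,-1\}\subset\mathbb Z_q$, and put $U=G\mathbf b$. The last inequality says that

$$U_0=\frac{2\psi_N(1)}{M\delta^2}>1-\frac1M+\frac{\psi_N(0)+\psi_N(2)}{M\delta^2}=U_1>0. \tag{14}$$

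For $\tau\ge0$, let $z^\tau$ be the unique minimizer of $\frac12z'Q^0z-\tau\mathbf b'z$ over $[-1,1]^{\mathbb Z_q}$, and put $v^\tau=\tau\mathbf b-Q^0z^\tau$. Optimality means that $z_j^\tau v_j^\tau=|v_j^\tau|$ for every $j$.

**Lemma 5.** *There is a $\kappa>0$ such that, for every $\tau\ge0$, at least one of the following holds:*

*(a) $|z_1^\tau|=|z_{-1}^\tau|\le1-\kappa$;*

*(b) $|v_j^\tau|\ge\kappa$ for at least $M$ indices $j\in\mathbb Z_q\setminus\{1,-1\}$.*

*Proof.* The minimization problem is invariant under $j\mapsto-j$. It is also invariant under every permutation that fixes $1$ and $-1$ and preserves each residue class modulo $N$. By uniqueness, $z^\tau$ and $v^\tau$ have the same symmetries.

Every orbit of these symmetries outside $\{1,-1\}$ has at least $M$ elements. Indeed, an orbit either contains a whole residue class, or $M\ge2$ and it consists of the $2(M-1)$ remaining elements of the classes of $\pm1$.

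If (b) fails, it follows that $|v_j^\tau|<\kappa$ for all $j\ne\pm1$. Then $z^\tau=G(\tau\mathbf b-v^\tau)$ differs from $(\tau-v_1^\tau)U$ by at most $\kappa\|G\|_\infty$ in each coordinate. Using $|z_0^\tau|\le1$, we get
$$|z_1^\tau|\le\frac{U_1}{U_0}\big(1+\kappa\|G\|_\infty\big)+\kappa\|G\|_\infty.$$
By (14), the right-hand side is at most $1-\kappa$ for some $\kappa>0$ that does not depend on $\tau$. ∎

### D.3 Part (ii)

Let $C_1$ be the positive root of $\delta^2x^2=x+32q$, and put $C_2=(C_1^2+(4C_1+1)^2)/\kappa^2$. These constants depend only on $\rho$. Since $M\ge2/(216\delta^2)$, we can choose $L\ge3$ so large that

$$q+4+C_2<2\alpha L,\qquad M(L-2)-C_2\ge\frac{2L+q}{217\delta^2}. \tag{15}$$

The model (9) is positive, has persistence $\rho$, and satisfies $2L\le s\le2L+q$. Put $\ell=(L+1)q$, take $p\ge2\ell$, and define
$$W=\{q+1,\dots,\ell\},\qquad W^\circ=\{2q+1,\dots,\ell-q\}.$$

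*Step 1: the error term.* Let $\tilde e=e+(\Omega^0-\Omega)z$, with $e$ as in (11). By Lemma 1, the coordinates of $(\Omega^0-\Omega)z$ in $W$ involve only $z_1,\dots,z_{2\ell}$. Their Euclidean norm is thus at most
$$\sqrt{2\ell}\,\|\Omega^0-\Omega\|\le16\sqrt{2\ell}\,\|\Gamma^0-\Gamma\|.$$
Fix $\eta>0$ so small that this bound, which does not involve $p$, is at most $1/3$.

Next, $\Omega_{jj}\le4$, so Markov's inequality gives
$$\limsup_{n\to\infty}\Pr\big(\|\zeta_{n,W}\|\ge K/3\big)\le\frac{36|W|}{K^2}.$$
Fix $K$, independently of $p$, so that the right-hand side is at most $\alpha/2$. Since also $R_n\to0$, the event

$$\|\tilde e_W\|\le1\quad\text{for all }\lambda\ge K/\sqrt n \tag{16}$$

has lower limiting probability at least $1-\alpha/2$.

*Step 2: comparison with the periodic solution.* Assume (16), and fix any $\lambda\ge K/\sqrt n$. Put $\hat v=\hat\phi/\lambda$ and $\tau=\eta\rho/(2L\lambda)$. Extend $z^\tau$ and $v^\tau$ periodically to $\mathbb Z$. Let $\Delta$ equal $z-z^\tau$ on $W$ and zero elsewhere.

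For $j\in W^\circ$, row $j$ of $\Omega^0$ equals row $j$ of $Q^0$ and is supported in $W$. Subtracting the definition of $v^\tau$ from (11) gives

$$\hat v_j-v_j^\tau=-(Q^0\Delta)_j+\tilde e_j,\qquad j\in W^\circ. \tag{17}$$

We have $z_j\hat v_j=|\hat v_j|$ and $z_j^\tau v_j^\tau=|v_j^\tau|$, and both $z_j$ and $z_j^\tau$ lie in $[-1,1]$. Hence $\Delta_j(\hat v_j-v_j^\tau)\ge0$. By (17), $\Delta_j(Q^0\Delta)_j\le\Delta_j\tilde e_j$ on $W^\circ$.

At each of the $2q$ other points of $W$ we have $|\Delta_j(Q^0\Delta)_j|\le16$. Summing over $W$ yields
$$\delta^2\|\Delta\|^2\le\Delta'Q^0\Delta\le\|\Delta\|+32q.$$
Thus $\|\Delta\|\le C_1$, and (17) gives $\|(\hat v-v^\tau)_{W^\circ}\|\le4C_1+1$. It follows that all but at most $C_2$ indices $j\in W^\circ$ satisfy

$$|z_j-z_j^\tau|<\kappa\qquad\text{and}\qquad|\hat v_j-v_j^\tau|<\kappa. \tag{18}$$

*Step 3: counting.* Apply Lemma 5 to $\tau$.

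In case (a), every $j\in B\cap W^\circ$ that satisfies (18) has $|z_j|<1$ and is not selected. At most $q+4$ true lags lie outside $B\cap W^\circ$. By (15),
$$\mathrm{TP}(\lambda)\le q+4+C_2<\alpha s.$$

In case (b), each of the $L-2$ periods in $W^\circ$ contains at least $M$ inactive lags with $|v_j^\tau|\ge\kappa$. Those that satisfy (18) have $\hat v_j\ne0$ and are selected. By (15),
$$\mathrm{FP}(\lambda)\ge M(L-2)-C_2\ge\frac s{217\delta^2}.$$

On the event (16), the assertion of the theorem therefore holds for all $\lambda\ge K/\sqrt n$.

*Step 4: small penalties.* Apply Lemma 2 with $K'=s+s/(217\delta^2)$. For every sufficiently large $p$, the following has lower limiting probability at least $1-\alpha/2$: all solutions with $\lambda\le K/\sqrt n$ select more than $K'$ lags. At most $s$ of these lags are true, so $\mathrm{FP}(\lambda)\ge s/(217\delta^2)$ for these penalties as well. Intersecting this event with (16) completes the proof. ∎
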